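# The Sharp Cost of Parallelizing Boosting over VC Classes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lyu, Wu and Yang showed that boosting a $\gamma$-weak learner of VC dimension $d$ takes $\Omega(1/\gamma^2)$ rounds unless each round makes $\exp(\Omega(d))$ calls. Their bound and its later refinements lose at least a constant factor in the number of rounds, so they do not give the price of any particular speedup. We find this price at both ends of its range, for small $\gamma$ and $d\gg\ln(1/\gamma)$.

- Running $1+\rho$ times faster than Boost-by-Majority takes $\exp\big((1+o(1))\,d\rho\ln(1/\rho)\big)$ calls per round, as $\rho\to0$.
- Running $R$ times faster takes $\exp\big((1+o(1))\,\Gamma^2dR/2\big)$ calls per round, as $R\to\infty$. Here $\Gamma\ge2$ is the best constant in Dudley's bound on the Gaussian width of VC classes.

Each statement is a lower bound together with a matching algorithm. The lower bounds hold for every sample size, and also for quantum boosters.

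## 1 Introduction

A $\gamma$-weak learner returns, for any weighting of the data, a hypothesis with error at most $1/2-\gamma$. Boosting combines such hypotheses into one with a prescribed error $\varepsilon$. For small $\gamma$, Freund's Boost-by-Majority [Fre95] does so with $(1+o(1))P_0$ calls, where
$$P_0=(z_\varepsilon/2\gamma)^2,\qquad \bar\Phi(z_\varepsilon)=\varepsilon,$$
and $\bar\Phi$ is the standard normal tail. Each call depends on the previous answers. One would like to know how many rounds can be saved by making $t$ calls at once.

**Known limits of parallelization.** Following Karbasi and Larsen [KL24], Lyu, Wu and Yang proved the following.

**Theorem 1** (Main theorem of [LWY24], restated). *There is $c_0>0$ such that any booster with $p\le\min(c_0d/\gamma^2,e^{c_0d})$ rounds of $t\le e^{c_0d}$ calls has expected loss at least $\exp(-O(p\gamma^2+1))$ against some $\gamma$-weak learner of VC dimension $d/c_0$.*

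The best trade-off we know of is due to da Cunha, Høgsgaard and Larsen [dCHL24]. With $m$ examples, they use $O(\ln m/(\gamma^2R))$ rounds of roughly $e^{O(dR)}$ calls. They also show that loss $m^{-0.01}$ requires $p\ln t=\Omega(d\ln m/\gamma^2)$, unless $p\ge\min(e^{\Omega(d)},\Omega(\ln m/\gamma^2))$ or $t\ge\exp(e^{\Omega(d)})$.

Because of the hidden constants, these theorems leave open whether polynomially many calls per round can halve the number of rounds.

### 1.1 Our Results

Fix $\varepsilon\in(0,1/2)$. Let $P(\gamma,d,t)$ be the least number of rounds in which a booster making $t$ calls per round can guarantee expected loss at most $\varepsilon$, using any number of examples. Let $S^+(\kappa)$ and $S^-(\kappa)$ be the upper and lower limits of the *speedup*
$$\frac{P_0}{P(\gamma,d,\lfloor e^{\kappa d}\rfloor)}\qquad\text{as }\gamma\to0\text{ and }d/\ln(1/\gamma)\to\infty .$$

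**The cost of slight parallelization.** Our main result is the sharp form of Theorem 1.

**Theorem 2** (From Theorems 4 and 5). *As $\kappa\to0$,*
$$S^\pm(\kappa)=1+(1+o(1))\frac{\kappa}{\ln(1/\kappa)}.$$

In particular, $e^{o(d)}$ calls per round cannot save even one percent of the rounds of Boost-by-Majority. Saving a small fraction $\rho$ takes $\binom d{\rho d}^{1+o(1)}$ calls, and this many suffice.

**The cost of large speedups.** For a finite probability space $(\Omega,\mu)$ and $G\subseteq\{\pm1\}^\Omega$, define the Gaussian width
$$W(G)=\mathbf E\max_{g\in G}\sum_{\omega}\sqrt{\mu(\omega)}\,X_\omega\, g(\omega),$$
where the $X_\omega$ are independent standard normals. Let $\Gamma$ be the supremum of $W(G)/\sqrt{\mathrm{VC}(G)}$ over all such spaces and classes with $\mathrm{VC}(G)\ge1$. It is finite by Dudley's entropy bound [Dud78]. Appendix C shows that $\Gamma\ge2$.

**Theorem 3** (From Theorems 5 and 6). *As $\kappa\to\infty$, $S^\pm(\kappa)=(1+o(1))\,2\kappa/\Gamma^2$.*

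Since $S^\pm$ are nondecreasing, the two theorems give
$$S^\pm(\kappa)-1=\Theta\big(\kappa/\ln(e+1/\kappa)\big)\qquad\text{for all }\kappa>0.$$
We do not determine the exact speedup at intermediate $\kappa$, or the numerical value of $\Gamma$.

### 1.2 Related Works

**Lower bounds for boosting.** Freund [Fre95] proved that Boost-by-Majority is optimal among sequential boosters when the weak hypotheses are unrestricted. Long and Servedio [LS11] ruled out parallelization for boosters that form their queries by filtering. Some lower bound on $d$ is needed in our results, because Alon, Gonen, Hazan and Moran [AGHM21] use only $\tilde O(1/\gamma)$ calls when $d$ is constant. Prairie and Tan [PT26] save calls for structured concept classes by querying on a product domain, which is outside the present model.

**Ideas we borrow.** The staged weak learner and its random hypotheses come from [KL24, LWY24]. The biased-coin hypothesis and the use of bagging come from [LWY24], and the analysis of bagging by relative entropy from [dCHL24]. Gaussian potentials for boosting are due to Freund [Fre01] and Freund and Opper [FO00]. Quadratic offsets in empirical processes appear in [LRS15]. The quantum extension uses the hybrid argument of [BBBV97], much as [GKNS21] do for convex optimization.

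### 1.3 Our Techniques

**Where the earlier proof loses.** In each round, the weak learner of [LWY24] reveals one biased coin per point. Among $e^{\kappa d}$ queries of Euclidean norm $\sigma$, the coins may fall $\sigma\sqrt{2\kappa d}$ short of their expected correlation with the labels. That proof absorbs the shortfall by multiplying the bias by a large constant, which reveals the labels too quickly.

**Repairing the coins.** We hash the domain into about $d$ blocks of $q$ cells each, and let the weak learner flip the coins in one cell per block. The best choice gains about $2\sigma\sqrt{2d\ln q/q}$. This covers the shortfall when $4\ln q/q\approx\kappa$. The flips destroy only a $2/q$ fraction of the bias, so the speedup is at most about $1+4/q$.

Every round needs a fresh class, and a union of just two classes can have twice their VC dimension. The block structure prevents this. On slightly more points than blocks, each of our classes realizes an exponentially small fraction of the patterns. Exponentially many of them therefore fit within dimension $d$.

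**Localized bagging.** The algorithm must exclude hypotheses that look good on a subsample but are useless after reweighting. For a small speedup, such hypotheses are all close to the direction of the reweighting, so their fluctuations around it are small. Haussler's packing bound then gives the same logarithm as the construction.

## 2 Preliminaries

**Notation.** We write $Mg=\mathbf E_{x\sim M}[g(x)]$ and identify a multiset with its uniform distribution. The standard normal density is $\phi$. Throughout, $\theta=2\gamma$.

Let $\mathrm{Maj}(p,b)$ be the probability that the majority of $p$ independent signs of mean $b$ is negative, with ties broken at random. This is the least possible error in guessing a uniform sign $c$ from $p$ independent signs of mean $bc$.

### 2.1 Parallel Boosting

An instance has a finite domain $\mathcal X$, a distribution on it, a concept $c:\mathcal X\to\{\pm1\}$, and a class $\mathcal H$ of VC dimension at most $d$. The *edge* of $h$ on a distribution $D$ is $e_D(h)=D(ch)$. A $\gamma$-weak learner answers each $D$ with a *valid* hypothesis, meaning some $h\in\mathcal H$ with $e_D(h)\ge\theta$.

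A booster knows $\gamma$ and $d$, but not $\mathcal H$, and receives $m$ independent labeled examples. It has parallel complexity $(p,t)$ if it makes $p$ rounds of at most $t$ queries, each a distribution on its examples. It may be randomized and may output any classifier. This is the model of [LWY24]. Our hard instances have $c\in\mathcal H$, and our algorithm does not need this.

A *quantum* booster receives the same classical sample. In each round it applies $|D,v\rangle\mapsto|D,v\oplus\mathrm{answer}(D)\rangle$ to $t$ registers, where $D$ ranges over a finite set of distributions on the sample.

### 2.2 Sampling from VC Classes

For a class of VC dimension at most $d$, the Rademacher complexity on $n$ points is $O(\sqrt{d/n})$. Hence for every distribution, some multiset of size $O(d/\beta^2)$ approximates all edges within $\beta$. We also need two finer facts.

**Lemma 1** ([Hau95, LLS01]). *There is a universal $C$ with the following property. Let $G$ be a class of $\pm1$ functions of VC dimension at most $d$, let $M$ be a distribution, and let $0<\nu<1/4$.*

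1. *$G$ can be partitioned into at most $e(d+1)(2e/\nu)^d$ parts so that $M(g\ne g')\le2\nu$ within each part.*
2. *Let $n\ge Cd\ln(1/\nu)/\nu$ and $T\sim M^n$. With probability at least $1-e^{-d}$, all $g,g'\in G$ with $M(g\ne g')\le2\nu$ satisfy $|(T-M)(g-g')|\le C\sqrt{\nu d\ln(1/\nu)/n}$.*

Part 2 is the relative approximation theorem applied to the sets $\{g>g'\}$, which have VC dimension $O(d)$. Appendix B proves the next lemma.

**Lemma 2.** *Suppose $d\to\infty$ and $n/d\to\infty$. Uniformly over $G$ and $M$ as above, $T\sim M^n$ satisfies $\max_{g\in G}(T-M)g\le(\Gamma+o(1))\sqrt{d/n}$ with probability $1-o(1)$.*

## 3 A Sharp Lower Bound Against Slight Parallelization

**Theorem 4.** *Fix $0<\eta\le1/100$. For every sufficiently small $\kappa>0$ there is $\alpha>0$ such that the following holds with*
$$s=1+(1+13\eta)\frac{\kappa}{\ln(1/\kappa)}.$$
*Let $\gamma\le\alpha$, $d\ge1/\alpha$, $p\le e^{\alpha d}$ and $t\le e^{\kappa d}$. For every booster of parallel complexity $(p,t)$, with any sample size $m$, there is an instance of VC dimension at most $d$ on which its expected loss is at least*
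$$(1-e^{-\alpha d})\,\mathrm{Maj}(p,2\gamma\sqrt s).$$
*For quantum boosters the same holds with the bound $\mathrm{Maj}(p,2\gamma\sqrt s)-e^{-\alpha d}$.*

Let $z<z_\varepsilon$ and $p\le z^2/(s\theta^2)$. By the central limit theorem, $\mathrm{Maj}(p,\theta\sqrt s)\ge\bar\Phi(z)-o(1)$, and $\bar\Phi(z)>\varepsilon$. So Theorem 4 gives $S^+(\kappa)\le s$.

### 3.1 Construction of Hard Instances

**Product classes.** Take $G\subseteq\{\pm1\}^\Omega$, a *center* $a:\mathcal X\to\{\pm1\}$, and a map $\mathrm{cell}:\mathcal X\to[k]\times\Omega$. The first coordinate of a cell is its *block*. View $g=(g_1,\dots,g_k)\in G^k$ as the function $g(i,\omega)=g_i(\omega)$ on cells. The *product class* consists of the functions $x\mapsto a(x)g(\mathrm{cell}(x))$ for $g\in G^k$.

The *density* of a class on $U\subseteq\mathcal X$ is the fraction of the $2^{|U|}$ sign patterns that it realizes.

**Lemma 3.** *If $\mathrm{VC}(G)=d_0$, the product class has density at most $(1-2^{-d_0-1})^{(|U|-kd_0)/(d_0+1)}$ on $U$.*

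*Proof.* A block holding $n$ points of $U$ contains at least $(n-d_0)/(d_0+1)$ disjoint groups of $d_0+1$ points. On each group the class misses a pattern. A uniform pattern on $U$ is independent across the groups. ∎

**Parameters.** We choose a small $\eta'>0$ in terms of $\eta$, then take $\kappa$ small, and choose $\alpha$ last. Set
$$k=\lceil(1-\eta)d\rceil,\quad \ell=\lceil\eta'd\rceil,\quad q=\Big\lfloor\frac{4\ln(1/\kappa)}{(1+12\eta)\kappa}\Big\rfloor,\quad b=\theta\sqrt s,\quad \kappa'=(1+\eta)\kappa .$$
For small $\kappa$,
$$4\ln q/q\ge(1+12\eta)\kappa\qquad\text{and}\qquad b(1-2/q)\ge\theta.\tag{1}$$
Let $G\subseteq\{\pm1\}^{[q]}$ consist of the vectors with at most one entry $-1$. Its VC dimension is $1$.

**The task and the weak learner.** The data distribution is uniform on a domain of size at least $2me^{\alpha d}$, and $c$ is uniformly random. We build $p$ *stages* $\mathcal H^{(1)},\dots,\mathcal H^{(p)}$, each with fresh randomness.

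- For each point $x$, independently draw a sign $y(x)$ of mean $b$ and a uniform cell in $[k]\times[q]$.
- Form the product class with center $a=cy$.
- Put in the stage every function that differs from a member of this class on at most $\ell$ points.

List the stages in order, each sorted lexicographically, and append $c$. This list is $\mathcal H$. The weak learner returns its first valid member.

**Proof outline.** We use three claims.

**Claim 1.** $\mathrm{VC}(\mathcal H)\le d$.

*Proof.* Let $|U|=d+1$. By Lemma 3, each product class has density at most $(3/4)^{\eta d/2}$ on $U$. The modifications multiply this by at most $\sum_{i\le\ell}\binom{d+1}i$, which is at most $(4/3)^{\eta d/4}$ for small $\eta'$ and large $d$. So $\mathcal H$ has density at most $p(3/4)^{\eta d/4}+2^{-d-1}<1$. ∎

**Claim 2.** *For every fixed $c$ and fixed query, a stage contains no valid hypothesis with probability at most $\varphi=3e^{-\kappa'd}$.*

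**Claim 3.** *Averaged over the construction, the expected loss is at least $(1-m/|\mathcal X|)(1-pt\varphi)\mathrm{Maj}(p,b)$. For a quantum booster it is at least $(1-m/|\mathcal X|)\mathrm{Maj}(p,b)-2p\sqrt{t\varphi}$.*

*Proof of Theorem 4.* For small $\alpha$, each of $m/|\mathcal X|$, $pt\varphi$ and $2p\sqrt{t\varphi}$ is at most $e^{-\alpha d}/2$. Some outcome of the construction attains the average in Claim 3, and Claim 1 bounds its dimension. ∎

### 3.2 Proof of Claim 2

The next lemma says that a sparse signed sum has a tail at least as heavy as a Gaussian one, even when single terms are comparable to the deviation. Appendix A proves it.

**Lemma 4.** *Fix $0<\eta\le1/100$ and $B\ge1$. Let $L$ be large in terms of $\eta,B$, and let $\pi>0$ be small in terms of $\eta,B,L$. Let $\chi_j$ be independent, equal to $1$ and $-1$ with probability $\pi/2$ each, and $0$ otherwise. Suppose $v=\pi\sum_jw_j^2>0$ and $0\le w_j\le B\sqrt{vL}$. Then*
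$$\Pr\Big[\sum_jw_j\chi_j\ge(1-\eta)\sqrt{2vL}\Big]\ge e^{-(1+\eta)L}.$$

Let $w_j$ be the weights of the query. Let $J$ be the set of all points except the $\ell$ heaviest, and put
$$w_J=\sum_Jw_j,\qquad w_*=\max_Jw_j,\qquad\sigma^2=\sum_Jw_j^2,\qquad\Delta=\sigma\sqrt{2\kappa'd}.$$
For each $g\in G^k$, the stage contains a hypothesis that is correct outside $J$ and has edge
$$1-w_J+\sum_Jw_jy_j\,g(\mathrm{cell}_j).\tag{2}$$

**Concentrated queries: $\ell w_*\ge2\Delta$.** Take $g\equiv1$. By Hoeffding's inequality, $\sum_Jw_jy_j\ge bw_J-\Delta$ except with probability $e^{-\kappa'd}$. We have $1-w_J\ge\ell w_*\ge2\Delta$ and $b\le1/2$. So (2) is at least $b+(1-b)(1-w_J)-\Delta\ge\theta$.

**Spread queries: $\ell w_*<2\Delta$.** Generate $y_j$ by drawing a uniform sign $\xi_j$ and overwriting it with $1$ with probability $b$. For a cell $u$, let $Z_u=-\sum_{j\in J:\,\mathrm{cell}_j=u}w_j\xi_j$. The sum in (2) equals
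$$\sum_Jw_j\xi_j\;+\;2\sum_{u:\,g(u)=-1}Z_u\;+\;N_g,\qquad N_g=\sum_Jw_j(y_j-\xi_j)g(\mathrm{cell}_j).\tag{3}$$
The first term is at least $-\Delta$ except with probability $e^{-\kappa'd}$. We bound the other two in turn.

*The gain from flipping.* Put $L=(1-2\eta)\ln q$, $\pi=1/(kq)$, $v=\pi\sigma^2$ and $\zeta=(1-\eta)\sqrt{2vL}$. Call a cell *good* if $Z_u\ge\zeta$. By (1), $\kappa'\le4L/q$, so $w_*<2\Delta/\ell\le(6/\eta')\sqrt{vL}$. Lemma 4, with $B=6/\eta'$, shows that a cell is good with probability at least $q^{\eta-1}$.

To handle the dependence between cells, define for $A\subseteq J$
$$f(A)=\tfrac12\max_{A'\subseteq A}\Pr_\xi\Big[-\sum_{j\in A'}w_j\xi_j\ge\zeta\Big].$$
This function is increasing. By symmetry of the signs, a cell with content $A$ is good with probability at least $f(A)$. The random content $A_u$ of a cell satisfies $\mathbf Ef(A_u)\ge q^{\eta-1}/2$.

Given their contents, the cells are independent. The indicators $1[\mathrm{cell}_j=u]$ are negatively associated [DR98]. Thus, for nonnegative decreasing functions of the contents of distinct cells, the expected product is at most the product of the expectations. Apply this to $1-f$. A given set of $\lceil\eta k\rceil$ blocks has no good cell with probability at most $\exp(-\eta kq^\eta/2)$.

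There are at most $2^k$ such sets, and $q$ is large. So, except with probability $e^{-d}$, at least $(1-\eta)k$ blocks have a good cell. Let $g$ flip one good cell in each of them. By (1), the second term of (3) is at least
$$2(1-\eta)k\zeta\ge\sigma\sqrt{2\kappa d\,(1-\eta)^5(1-2\eta)(1+12\eta)}\ge(1+\eta)\Delta .$$

*The surviving bias.* Fix any $g\in G^k$. By (1), $\mathbf EN_g\ge b(1-2/q)w_J\ge\theta w_J$. The terms of $N_g$ are independent, bounded by $2w_*$, and have second moments $2bw_j^2$. The inequality $e^x\le1+x+x^2e^{|x|}/2$ gives
$$\mathbf E\,e^{-\lambda(N_g-\mathbf EN_g)}\le\exp\big(b\lambda^2\sigma^2e^{2\lambda w_*}\big).$$
Take $\lambda=Kd/\Delta$ with $K=(2+\ln(q+1))/\eta$. Then $\lambda w_*\le2K/\eta'$ and $\lambda^2\sigma^2=K^2d/(2\kappa')$. So the right side is at most $e^d$ once $\gamma$ is small. It follows that
$$\Pr[N_g<\theta w_J-\eta\Delta]\le e^{-d}(q+1)^{-d}.$$
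Except with probability $e^{-d}$, all $(q+1)^k$ choices of $g$ have $N_g\ge\theta w_J-\eta\Delta$.

When all three bounds hold, (2) is at least $1-w_J+\theta w_J\ge\theta$. The failure probabilities sum to at most $3e^{-\kappa'd}$. ∎

### 3.3 Proof of Claim 3

In the *truncated run*, a query in round $i$ receives the first valid hypothesis among stages $1,\dots,i$. It receives $\bot$ if there is none. If $\bot$ never occurs, this run equals the real one.

Fix the sample points and a point $x$ outside the sample. Let $V$ list the center values and cells at $x$ in all stages. Let $Y$ consist of the booster's random bits and the labels and stage data at all other points. The truncated run is a function of $(V,Y)$, and $Y$ is independent of $(c(x),V)$.

Whether stage $i$ contains a valid answer to a query depends only on its data on the sample. Given $c$, these data are independent of $V$ and of the queries of round $i$. Claim 2 therefore gives $\Pr[\bot\text{ occurs}\mid V]\le pt\varphi$.

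Given $(V,Y)$, any prediction for $c(x)$ is wrong with probability at least $\min_{y=\pm1}\Pr[c(x)=y\mid V]$. This quantity has mean $\mathrm{Maj}(p,b)$. So the real run errs at $x$ with probability at least $(1-pt\varphi)\mathrm{Maj}(p,b)$. Averaging over $x$ proves the classical bound.

**Quantum boosters.** Defer all measurements, and let $\psi_i$ be the state of the truncated run before round $i$. The real and truncated oracles agree on basis states in which no query receives $\bot$. Given $c$, the state $\psi_i$ is independent of stage $i$. So its expected squared norm on the other basis states is at most $t\varphi$.

Replacing the oracles one round at a time shows that the two final states are at expected distance at most $2p\sqrt{t\varphi}$. This also bounds the difference in expected loss. Finally, the truncated run sees $c(x)$ only through $V$, so it errs at $x$ with probability at least $\mathrm{Maj}(p,b)$. ∎

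## 4 Trade-off between Speedup and Total Work

Sections 4.1 and 4.2 give one algorithm for both ends of the trade-off. Section 4.3 proves the lower bound for large speedups.

### 4.1 The Boosting Algorithm

**Theorem 5.** *Fix $0<\eta\le1/100$, and suppose that either*

- *(a) $\kappa$ is sufficiently small and $s=1+(1-\eta)\kappa/\ln(1/\kappa)$, or*
- *(b) $\kappa>0$ is arbitrary and $s=(1-\eta)\,2\kappa/\Gamma^2$.*

*Fix $z>z_\varepsilon$. For small enough $\gamma$ and large enough $d/\ln(1/\gamma)$, there is a booster with expected loss at most $\varepsilon$ that uses $p=\lceil z^2/(s\theta^2)\rceil$ rounds, $t=\lfloor e^{\kappa d}\rfloor$ calls per round, and $O(d/\gamma^5)$ examples. Hence $S^-(\kappa)\ge s$.*

Until Section 4.3, $o(\cdot)$ refers to $\gamma\to0$ and $d/\ln(1/\gamma)\to\infty$, with $\eta,\kappa,z$ fixed. Let $m_0=\lceil d/\gamma^3\rceil$.

**Lemma 5** (Key lemma). *There are a constant $\delta>0$ and a size $n=\Theta(d/\gamma^2)$ such that the following holds for every constant $B$, with $\beta=\delta\theta$. Let $D$ be a distribution on at most $m_0$ points. Let $\mathcal B$ be the set of distributions $Q=(1+f)D$ with $\|f\|_\infty\le B\theta$ and $Df^2\le s\theta^2$. Query $t$ independent multisets drawn from $D^n$. With probability $1-o(1)$, for every $Q\in\mathcal B$ some answer has edge at least $3\beta$ on $Q$.*

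**Algorithm description.** Fix $0<\tau<\varepsilon-\bar\Phi(z)$. Set
$$r=(1-\sqrt\theta)\,s\theta^2/2,\qquad\omega=r/\beta=O(\gamma),\qquad\tau_i=\sqrt{\tau^2+2r(p-i)}.$$
Start from $F_0\equiv0$. For $i=0,\dots,p-1$, perform two steps.

1. *Bagging step.* Take a fresh batch of $m_0$ examples. Let $D$ weight them in proportion to $\phi(cF_i+\tau_i)$. Query $t$ multisets drawn from $D^n$, and receive $h_1,\dots,h_t$.
2. *Boosting step.* Find $u=\sum_j\alpha_jh_j$ with $\alpha\ge0$, $\|\alpha\|_1\le\omega$ and
$$D(u^2/2-cu)\le-r.\tag{4}$$
If there is none, take $u=0$. Set $F_{i+1}=F_i+u/\tau_i+F_iu^2/(2\tau_i^2)$.

Output $\mathrm{sign}(F_p-X)$, where $X$ is a standard normal.

*Proof of Theorem 5.* We first show that (4) is feasible on the event of Lemma 5, with $B=3s/(2\delta)$. Minimize $D(u^2/2-cu)+\beta\|\alpha\|_1$ over the allowed $\alpha$. The minimum is at most $0$, so (4) holds if the minimizer has $\|\alpha\|_1=\omega$.

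Otherwise, optimality in each coordinate and under rescaling gives
$$D\big((1-cu)\,ch_j\big)\le\beta\ \text{ for all }j,\qquad D(u^2-cu)\le0.$$
Suppose (4) fails. The second inequality then implies $Du^2<2r$. Write the distribution $Q\propto(1-cu)D$ as $(1+f)D$. Then $\|f\|_\infty\le3\omega\le B\theta$ and $Df^2\le2r/(1-\omega)^2\le s\theta^2$. So $Q\in\mathcal B$, yet every answer has edge at most $\beta/(1-\omega)$ on $Q$. This is a contradiction.

Now let $\Psi_i$ be the mean of $\bar\Phi(cF_i+\tau_i)$ under the data distribution. The $\tau_i$ lie between two positive constants. In one round, the argument $y=cF_i+\tau_i$ changes by
$$v=\frac{cu}{\tau_i}+\frac{cF_iu^2}{2\tau_i^2}-\frac r{\tau_i}+O(\gamma^4).$$
Every number between $y$ and $y+v$ has absolute value at least $|F_i|/2-O(1)$. So the normal density absorbs all powers of $F_i$ in Taylor's remainder, and uniformly in $F_i$,
$$\bar\Phi(y+v)-\bar\Phi(y)=\phi(y)\Big(-v+\frac{yv^2}2\Big)+O(\gamma^3)=\frac{\phi(y)}{\tau_i}\Big(\frac{u^2}2-cu+r\Big)+O(\gamma^3).$$

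When (4) holds, the batch average of the main term is at most $0$. Otherwise, which has probability $o(1)$, it is $O(\gamma^2)$.

The main term is $O(1)$-Lipschitz in $u(x)$. Also $u\in\omega\cdot\mathrm{conv}(\mathcal H\cup\{0\})$, and $F_i$ is independent of the batch. By symmetrization and contraction, its population mean exceeds its batch average by at most $O(\omega\sqrt{d/m_0})=o(\gamma^2)$ in expectation. Therefore $\mathbf E\Psi_{i+1}\le\mathbf E\Psi_i+o(\gamma^2)$.

Summing over $p=O(\gamma^{-2})$ rounds gives $\mathbf E\Psi_p\le\bar\Phi(\tau_0)+o(1)\le\bar\Phi(z)+o(1)$. The expected loss is $\mathbf E\,\bar\Phi(cF_p)\le\mathbf E\Psi_p+\tau$, which is eventually below $\varepsilon$. ∎

### 4.2 Proof of Lemma 5

Call a multiset $T$ *good for $Q$* if
$$e_T(h)-e_Q(h)\le(1-5\delta)\theta\qquad\text{for all }h\in\mathcal H.$$
Any valid answer to such a query has edge at least $5\beta$ on $Q$.

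**Claim 4.** *There are $\delta>0$, $n=\Theta(d/\gamma^2)$ and a constant $\kappa''<\kappa$, none depending on $B$, with the following property. For every $Q\in\mathcal B$ there is a distribution $M$ such that $n\,\mathrm{KL}(M\|D)\le(\kappa''+o(1))d$ and $T\sim M^n$ is good for $Q$ with probability $1-o(1)$.*

*Proof of Lemma 5.* Let $E$ be the event that $T$ is good for $Q$. Data processing gives $n\,\mathrm{KL}(M\|D)\ge M^n(E)\ln(1/D^n(E))-\ln2$. Hence $D^n(E)\ge e^{-(\kappa''+o(1))d}$. The probability that none of the $t$ queries is good for $Q$ is then $\exp(-e^{\Omega(d)})$.

Assign to each $Q\in\mathcal B$ a multiset of size $O(d/\beta^2)$ that approximates its edges within $\beta$. Keep one representative $Q$ for each multiset used. There are at most $m_0^{O(d/\beta^2)}=\exp(e^{o(d)})$ representatives, so with probability $1-o(1)$ each has a good query. Every member of $\mathcal B$ has all its edges within $2\beta$ of its representative's. ∎

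*Proof of Claim 4.* We take $M=(1+\lambda f)D$ for some $\lambda\in[0,1]$. Since $\|f\|_\infty=o(1)$,
$$\mathrm{KL}(M\|D)\le(1+o(1))\lambda^2s\theta^2/2.\tag{5}$$

**Case (b).** Take $\lambda=1$, $\delta=\eta/24$ and $n=\lceil\Gamma^2d/((1-6\delta)\theta)^2\rceil$. Then $M=Q$. Lemma 2, applied to the class $c\mathcal H$, shows that $T$ is good with probability $1-o(1)$. By (5) we may take $\kappa''=(1-\eta)\kappa/(1-6\delta)^2<\kappa$.

**Case (a).** Put $L=\ln(1/\kappa)$ and $\rho=\kappa/L$. Take
$$\lambda=\frac{(1-\eta/8)\rho}{\sqrt s},\qquad n=\Big\lceil\frac{2dL}{\rho\theta^2}\Big\rceil,\qquad\delta=\frac{\eta\rho}{25}.$$
By (5) we may take $\kappa''=(1-\eta/8)^2\kappa$.

Let $\psi=-(1-\lambda)f/\theta$, so that $M=Q+\theta\psi D$ and $\|\psi\|_\infty\le B$. Since $\sqrt s\le1+(1-\eta)\rho/2$,
$$\sqrt{D\psi^2}\le(1-\lambda)\sqrt s\le1-\rho/2-3\eta\rho/8.$$
For $\rho\le\eta/4$ this gives $(1+D\psi^2)/2\le1-\rho/2-\eta\rho/4$.

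For $g\in c\mathcal H$, define
$$Y_g=(T-M)(g-\psi)-\tfrac\theta2D(g-\psi)^2.$$
Using $2\psi g=1+\psi^2-(g-\psi)^2$, we obtain
$$(T-Q)g=\tfrac\theta2(1+D\psi^2)+(T-M)\psi+Y_g.\tag{6}$$
The middle term has variance at most $B^2/n$, so it is $o(\theta)$ with probability $1-o(1)$. The function $g-\psi$ is bounded and $M\le(1+B\theta)D$. Expanding the moment generating function therefore gives
$$\mathbf E\,e^{\theta nY_g}\le e^{O_B(n\theta^3)}=e^{o(d)}.\tag{7}$$

Partition $c\mathcal H$ by Lemma 1 with $\nu=\rho/L$. The logarithm of the number of parts is at most $d(L+O(\ln L))$. In each part, pick a representative $g'$ that *maximizes* $D(\psi g')$. By (7) and a union bound, with probability $1-o(1)$ every representative has
$$Y_{g'}\le\frac{d(L+O(\ln L))}{\theta n}\le\frac{\theta\rho}2\Big(1+O\Big(\frac{\ln L}L\Big)\Big).$$
By the choice of $g'$ and part 2 of Lemma 1, with probability $1-o(1)$ every $g$ and its representative satisfy
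$$(T-Q)(g-g')=(T-M)(g-g')+\theta D\big(\psi(g-g')\big)\le O(\theta\rho/\sqrt L).$$
The constants in the last two displays are universal. Combining them with (6) for $g'$ gives
$$(T-Q)g\le\theta\big(1-\eta\rho/4+O(\rho/\sqrt L)+o(1)\big).$$
For small $\kappa$ this is eventually at most $(1-\eta\rho/5)\theta=(1-5\delta)\theta$. ∎

### 4.3 Extending the Lower Bound to Large Speedups

**Theorem 6.** *Fix $0<\eta\le1/100$. For every sufficiently large $\kappa$ there is $\alpha>0$ such that the conclusions of Theorem 4 hold with $s=(1+13\eta)\,2\kappa/\Gamma^2$.*

As in [KL24, LWY24], we use an inequality of Montgomery-Smith [MS90]. There is a universal $C\ge1$ such that, for $w_1\ge w_2\ge\dots\ge0$, uniform signs $\xi_j$ and any integer $l\ge1$,
$$\Pr\Big[C\sum_jw_j\xi_j\ge\sum_{j\le l}w_j+\Big(l\sum_{j>l}w_j^2\Big)^{1/2}\Big]\ge\frac{e^{-Cl}}C.\tag{8}$$

*Proof.* Fix $(\Omega,\mu,G)$ with $\mathrm{VC}(G)=d_0$ and $W(G)\ge(1-\eta)\Gamma\sqrt{d_0}$. Let $k=\lceil(1-\eta)d/d_0\rceil$, $b=\theta\sqrt s$ and $\kappa'=(1+\eta)\kappa$. We change only the stages of Section 3.1. Each stage now contains:

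- the hypothesis $cy$, where the $y(x)$ are independent signs of mean $b$;
- $2^{\lfloor d/2\rfloor}$ uniformly random hypotheses;
- $\lceil3\kappa'd\rceil$ independent product classes over $G$, each with a uniformly random center and with cells drawn independently from $\mathrm{Unif}[k]\times\mu$.

By Lemma 3, a stage has density $e^{-\Omega(d)}$ on any $d+1$ points, so Claim 1 holds. The proof of Claim 3 is unchanged, with $V$ listing all hypothesis values, center values and cells drawn at $x$. Among these, only the values $c(x)y(x)$ depend on the label. It remains to prove Claim 2.

Choose a small $\delta>0$ and then a large $B$, both in terms of $\eta$ and $G$. Call a weight *light* if $w_j\le\delta\theta/d$, and *heavy* otherwise. Let $\sigma$ be the Euclidean norm of the light weights, and put $\sigma_0=\theta/((1-4\eta)\Gamma\sqrt d)$.

**The heavy weights sum to at least $B\theta$.** Then the $n_0=\lceil Bd/\delta\rceil$ largest weights sum to at least $B\theta$. Take $l=\lfloor d/(4C)\rfloor$. By Cauchy–Schwarz, the threshold in (8) is at least $B\theta\min(1,\sqrt{l/n_0})$, which exceeds $C\theta$ for large $B$. So each random hypothesis is valid with probability at least $e^{-d/4}/C$. All of them fail with probability $\exp(-e^{\Omega(d)})$.

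**The light weights have $\sigma\ge\sigma_0$.** Consider one product class, with center $a$. Let $Z$ be the largest contribution of the light points to the edge of any member.

For one block, form the vector in $\mathbb R^\Omega$ that sums $w_jc(x_j)a(x_j)$ over the light points in each cell, and scale it by $\sqrt k/\sigma$. It has covariance $\mathrm{diag}(\mu)$. It is a sum of independent centered vectors of norm at most $\delta\Gamma$. By the Lindeberg central limit theorem and uniform integrability, its largest inner product with $G$ has mean at least $(1-\eta)W(G)$ when $\delta$ is small. Summing over blocks,
$$\mathbf EZ\ge(1-\eta)\sigma\sqrt k\,W(G)\ge(1-3\eta)\Gamma\sigma\sqrt d.$$

Changing the data of point $j$ moves $Z$ by at most $2w_j$, so $\mathrm{Var}\,Z\le\sigma^2$. For large $d$, with probability at least $3/4$ we have $Z\ge\mathbf EZ-2\sigma\ge\theta$. Given the light data, the contribution of the heavy points to the maximizer is symmetric. So the class contains a valid hypothesis with probability at least $3/8$. All the classes fail with probability at most $(5/8)^{3\kappa'd}\le e^{-\kappa'd}$.

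**Neither condition holds.** Apply Hoeffding's inequality to the light points. Except with probability $e^{-\kappa'd}$, the hypothesis $cy$ has edge at least
$$b-2B\theta-\sigma_0\sqrt{2\kappa'd}\ \ge\ \theta\Big(\sqrt s-2B-\frac{\sqrt{2(1+10\eta)\kappa}}\Gamma\Big).$$
This is at least $\theta$ for large $\kappa$. ∎

Letting $\eta\to0$ in Theorems 4, 5 and 6 proves Theorems 2 and 3.

## Appendix A: Proof of Lemma 4

Scale so that $v=1$, and put $\delta=\eta^2/100$. Call $j$ *large* if $w_j>\delta\sqrt L$.

**The large indices contribute at least $\eta/4$ to $v$.** Then there are at least $\eta/(4\pi B^2L)$ of them. Split them evenly into $K=\lceil2/\delta\rceil$ groups. Each group has a nonzero $\chi_j$ with probability at least $c_1/L$, where $c_1=c_1(\eta,B)>0$.

Condition on the set of nonzero indices, and choose one in each group. With probability at least $2^{-K-1}$, the chosen signs are positive and the remaining sum is nonnegative. The total is then at least $2\sqrt L$. For large $L$, $(c_1/L)^K2^{-K-1}\ge e^{-L}$.

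**They contribute less than $\eta/4$.** Their sum is nonnegative with probability at least $1/2$. Let $Z$ be the sum over the other indices. Put $\Lambda(\lambda)=\ln\mathbf Ee^{\lambda Z}$ for $0\le\lambda\le\sqrt{2L}$.

Under the law tilted by $e^{\lambda Z}$, the first two moments of $\chi_j$ are $\pi\sinh(\lambda w_j)/n_j$ and $\pi\cosh(\lambda w_j)/n_j$, where $n_j=1+\pi(\cosh(\lambda w_j)-1)$. Since $\lambda w_j\le2\delta L$, its variance is at least $(1-\eta/4)\pi$ for small $\pi$. Together with $\cosh\le1+\sinh$, this gives
$$u\le\Lambda''\le1+\delta\sqrt L\,\Lambda',\qquad\text{where }u=1-\eta/2.$$
In particular $\Lambda'(x)\ge ux$. So some $\lambda\le\sqrt{2L}$ has $\Lambda'(\lambda)=u\sqrt{2L}$, and
$$\lambda\Lambda'(\lambda)-\Lambda(\lambda)=\int_0^\lambda x\Lambda''(x)\,dx\le\frac{\Lambda'(\lambda)^2}{2u}\le L.$$

For large $L$ we have $\Lambda''(\lambda)\le2\delta L$. By Chebyshev's inequality, $|Z-u\sqrt{2L}|\le(\eta/5)\sqrt{2L}$ with tilted probability at least $3/4$. On this event $Z\ge(1-\eta)\sqrt{2L}$, and the likelihood ratio $e^{\Lambda(\lambda)-\lambda Z}$ is at least $e^{-(1+2\eta/5)L}$. The probability in the lemma is thus at least $\frac38e^{-(1+2\eta/5)L}\ge e^{-(1+\eta)L}$. ∎

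## Appendix B: Proof of Lemma 2

Fix $\nu$. Let $G'$ contain one function from each part in Lemma 1, so that $\ln|G'|=O_\nu(d)$. We apply Lindeberg's method to a soft maximum, as in [Cha05]. Put $\lambda=(d/n)^{1/3}$ and $F(v)=\lambda^{-1}\ln\sum_{g\in G'}e^{\lambda v_g}$. Then $F$ is within $\ln|G'|/\lambda$ of $\max_gv_g$.

Replace the $n$ vectors $(g(x_j)-Mg)_{g\in G'}$, one at a time, by centered Gaussian vectors with the same covariance. Let $u$ be either version of the current vector. Let $v$ be the sum of the others, and let $\pi_g\propto e^{\lambda v_g}$ be the corresponding probability weights. Write $\bar u=\sum_g\pi_gu_g$.

The third derivative of $x\mapsto F(v+xu)$ is $\lambda^2$ times a third central moment. By Jensen's inequality, on $[0,1]$ it is at most
$$8\lambda^2\sum_g\pi_g\,e^{\lambda|u_g-\bar u|}\,|u_g|^3$$
in absolute value. The vector $u$ is independent of $\pi$, and is either bounded by $2$ or Gaussian with variances at most $1$. So this expression has mean $O(\lambda^2)$. The expected maximum therefore changes in total by $O_\nu(d/\lambda+n\lambda^2)=o(\sqrt{dn})$.

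Add $\sqrt n\,X\cdot Mg$ to coordinate $g$ of the Gaussian sum, where $X$ is an independent standard normal. This cannot decrease the expected maximum, which becomes $\sqrt n\,W(G')\le\Gamma\sqrt{dn}$. By bounded differences, the original maximum has variance at most $n=o(dn)$. So the lemma holds for $G'$.

By part 2 of Lemma 1, passing from $G'$ to $G$ costs $O(\sqrt{\nu\ln(1/\nu)})\sqrt{d/n}$. Let $\nu\to0$. ∎

## Appendix C: A Lower Bound on $\Gamma$

Sign functions on $[0,1]$ with at most $d$ sign changes have VC dimension $d+1$. On finer and finer grids, their width tends to $\mathbf E\sup_g\int g\,dB$, where $B$ is a Brownian motion.

Following [NP89], run $B$ until it falls $h$ below its running maximum. Restart, run it until it rises $h$ above its running minimum, and keep alternating. Up to sign, these phases are independent and identically distributed. By Lévy's theorem, a phase has mean duration $h^2$. By optional stopping, its extremum lies at mean distance $h$ from its starting value. Consecutive extrema thus differ by $2h$ on average.

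Take $h^2=(1-\eta)/d$. With probability tending to $1$, the first $d$ phases end before time $1$. Changing sign at their extrema gives $\int g\,dB=(2+o(1))hd$ by the law of large numbers. The supremum is always nonnegative, so letting $d\to\infty$ and then $\eta\to0$ gives $\Gamma\ge2$. ∎
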